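\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\bkt}[1]{\langle #1\rangle}
\newcommand{\abar}{\overline{\alpha}}
\newcommand{\gbar}{\overline{\gamma}}
\newcommand{\ebar}{\overline{\eta}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bbf}{\mathbf{b}}\newcommand{\cbf}{\mathbf{c}}
\newcommand{\ebf}{\mathbf{e}}\newcommand{\fbf}{\mathbf{f}}
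\newcommand{\gbf}{\mathbf{g}}\newcommand{\hbf}{\mathbf{h}}
\newcommand{\mbf}{\mathbf{m}}\newcommand{\pbf}{\mathbf{p}}
\newcommand{\qbf}{\mathbf{q}}\newcommand{\rbf}{\mathbf{r}}
\newcommand{\sbf}{\mathbf{s}}\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}\newcommand{\wbf}{\mathbf{w}}
\newcommand{\xbf}{\mathbf{x}}\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\Abf}{\mathbf{A}}\newcommand{\Bbf}{\mathbf{B}}
\newcommand{\Cbf}{\mathbf{C}}\newcommand{\Fbf}{\mathbf{F}}
\newcommand{\Ibf}{\mathbf{I}}\newcommand{\Pbf}{\mathbf{P}}
\newcommand{\Qbf}{\mathbf{Q}}\newcommand{\Rbf}{\mathbf{R}}
\newcommand{\Sbf}{\mathbf{S}}\newcommand{\Ubf}{\mathbf{U}}
\newcommand{\Vbf}{\mathbf{V}}\newcommand{\Wbf}{\mathbf{W}}
\newcommand{\xibf}{\bm{\xi}}\newcommand{\zetabf}{\bm{\zeta}}
\newcommand{\Pibf}{\bm{\Pi}}\newcommand{\Sigmabf}{\bm{\Sigma}}
\newcommand{\pt}{\tilde{\pbf}}\newcommand{\qt}{\tilde{\qbf}}
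\newcommand{\ut}{\tilde{\ubf}}\newcommand{\vt}{\tilde{\vbf}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{State Evolution of Plug-in VAMP: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vector approximate message passing (VAMP) solves linear inverse problems by alternating a
least-squares step with a plug-in denoiser. A theorem of Fletcher et al.\ describes its errors by a
scalar state evolution when the matrix is right-rotationally invariant and the denoiser is Lipschitz
but not separable. This paper gives a short proof. We write down the predicted Gaussian trajectory
first, and then build from it, by one pair of QR factorizations, a Haar matrix for which that
trajectory nearly solves the VAMP recursion. Lipschitz continuity does the rest. The published
statement needs two repairs, as we show by counterexamples. Its formula for the mean squared error is
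that of the matched case, and its claim about the empirical divergence can fail for denoisers that
are asymptotically a scalar gain. For all other denoisers, and an independently chosen initial
precision, we prove that claim with no added smoothness.
\end{abstract}

\section{Introduction}

Consider the recovery of a signal $\xbf^0\in\R^N$ from
\begin{equation}\label{eq:model}
  \ybf=\Abf\xbf^0+\wbf,
\end{equation}
with $\Abf$ known and $\wbf$ white Gaussian noise. \emph{Vector approximate message passing} (VAMP)
\cite{RSF}, like the closely related methods of \cite{MaPing,Takeuchi}, alternates between a linear
estimator and a denoiser. When the matrix $\Vbf$ of right singular vectors of $\Abf$ is Haar
distributed, the input to each stage behaves like $\xbf^0$ plus white Gaussian noise. The noise
variances obey a scalar recursion called \emph{state evolution} (SE). Fletcher et al.\
\cite[Theorem~1]{Plugin} extended this result to non-separable denoisers, as Berthier, Montanari and
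Nguyen \cite{BMN} had done for AMP.

The proof in \cite{Plugin} uses the conditioning method of \cite{Bolthausen,BM}. At each step it
finds the law of $\Vbf$ given the past, splits the next iterate into a conditional mean and a
fluctuation, and computes the limit of each. It takes an auxiliary theorem and eight lemmas, two of
which rest on \cite{RSF}. A newer route, due to \c{C}akmak and coauthors \cite{CC,CYFCL}, uses Lu's
Householder Dice \cite{Lu} to replace the iteration by an exactly equivalent one driven by Gaussian
vectors, and then compares that iteration with the SE by induction. In \cite{CYFCL} this gives
finite-sample bounds for non-separable denoisers, with expected divergences in place of empirical
ones. Both routes apply the random-matrix argument to the iterates of the algorithm. The projections
onto past iterates must then be controlled inside the induction.

We reverse the order. The SE predicts Gaussian vectors $\pt_k,\qt_k$ and functions $\ut_k,\vt_k$ of
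them, which would solve the VAMP error recursion if
\[
  \Vbf\,[\ut_0,\qt_0,\ut_1,\qt_1,\dots]=[\pt_0,\vt_0,\pt_1,\vt_1,\dots].
\]
The two bracketed matrices have the same limiting Gram matrix, and so, once redundant columns are
deleted, the same limiting triangular factor. We \emph{define} $\Vbf$ to carry one orthonormal factor
to the other. Each pair of corresponding columns contains one fresh Gaussian vector, and this makes
$\Vbf$ exactly Haar. The algorithm enters only afterwards, through a Lipschitz estimate. No
conditional mean, residual variance or projection of an iterate is computed.

The closest earlier idea is that of Reeves \cite{Reeves}, who couples a \emph{Gaussian} matrix with
the comparison process and then appeals to Lipschitz stability, assuming a nonsingular SE covariance.
Sampling a Haar matrix one direction at a time is classical \cite{Stewart}, and its adaptive form
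underlies \cite{RSF,Takeuchi,Lu}. The role of orthogonality between input and output errors is
stressed in \cite{MaPing}, and linearly dependent vectors are set aside in a similar way in
\cite{Yang}. What is added here is the two-sided QR construction, which reduces the Haar case to the
equality of two Gram matrices.

The statement in \cite{Plugin} cannot be proved word for word, because it is false in two respects.
Section~\ref{sec:se} gives the corrected statement. Appendices~\ref{sec:prelim}--\ref{sec:proof}
replace the whole of the proof in \cite[Appendices B--E]{Plugin}. Appendix~\ref{sec:div} justifies a
step which that proof takes for granted, and Appendix~\ref{sec:ex} contains the counterexamples.

\section{Review of Vector AMP}

Write $\bkt{\ubf,\vbf}=\ubf\tran\vbf/N$, and let $\bkt{\nabla\gbf}=\tr(\nabla\gbf)/N$ be the
normalized divergence of a map $\gbf$ in its vector argument. VAMP uses a denoiser
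$\gbf_1(\rbf,\gamma)$ and the linear estimator
\[
  \gbf_2(\rbf,\gamma)=(\gamma_w\Abf\tran\Abf+\gamma\Ibf)^{-1}(\gamma_w\Abf\tran\ybf+\gamma\rbf),
\]
where $\gamma_w>0$ is a postulated noise precision. Starting from $(\rbf_{10},\gamma_{10})$, it visits
the indices $ik=10,20,11,21,12,\dots$ in turn. If $ik+$ denotes the index after $ik$, the update is
\begin{equation}\label{eq:vamp}
\begin{gathered}
  \hat\xbf_{ik}=\gbf_i(\rbf_{ik},\gamma_{ik}),\qquad
  \alpha_{ik}=\bkt{\nabla\gbf_i(\rbf_{ik},\gamma_{ik})},\qquad
  \eta_{ik}=\gamma_{ik}/\alpha_{ik},\\
  \gamma_{ik+}=\eta_{ik}-\gamma_{ik},\qquad
  \rbf_{ik+}=\frac{\hat\xbf_{ik}-\alpha_{ik}\rbf_{ik}}{1-\alpha_{ik}}.
\end{gathered}
\end{equation}
The definition of $\alpha_{1k}$ presupposes that $\gbf_1(\cdot,\gamma_{1k})$ is differentiable at
$\rbf_{1k}$, at least for large $N$. Any fixed convention may be used for a zero denominator, since
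the proof shows that at a given step this occurs for only finitely many $N$.

\section{Conditions on Non-Separable Denoisers}

All objects are indexed by $N$, and limits are almost sure limits as $N\to\infty$. We write
$\ubf\approx\vbf$ if $\|\ubf-\vbf\|^2/N\to0$. A \emph{Gaussian pair} with covariance
$\Sbf\in\R^{2\times2}$ is a pair $\zbf,\zbf'\in\R^N$ which, for each $N$, is independent of $\xbf^0$
and has i.i.d.\ rows $(z_n,z_n')\sim\Norm(\zero,\Sbf)$. The next two definitions and the assumption
are those of \cite{Plugin}.

\begin{definition}\label{def:lip}
The denoiser is \emph{uniformly Lipschitz} if, for a constant $L$ that does not depend on $N$,
\[
  \|\gbf_1(\rbf,\gamma)-\gbf_1(\rbf',\gamma')\|\le
  L(1+|\gamma-\gamma'|)\|\rbf-\rbf'\|+L\sqrt N\,|\gamma-\gamma'|.
\]
\end{definition}

\begin{definition}\label{def:conv}
The signal and denoiser are \emph{convergent under Gaussian noise} if, for all $\gamma,\gamma'$ and
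every Gaussian pair with $\Sbf$ positive definite, the quantities
\[
  \bkt{\gbf_1(\xbf^0+\zbf,\gamma),\gbf_1(\xbf^0+\zbf',\gamma')},\quad
  \bkt{\gbf_1(\xbf^0+\zbf,\gamma),\xbf^0},\quad \bkt{\xbf^0,\xbf^0},\quad
  \bkt{\nabla\gbf_1(\xbf^0+\zbf,\gamma)}
\]
converge to continuous functions of $(\Sbf,\gamma,\gamma')$, and the last limit, denoted
$\Acal_1(\gamma,S_{11})$, satisfies
\begin{equation}\label{eq:stein}
  \bkt{\gbf_1(\xbf^0+\zbf,\gamma),\zbf'}\to S_{12}\,\Acal_1(\gamma,S_{11}).
\end{equation}
\end{definition}

\begin{assumption}\label{as}
The conditions of Definitions~\ref{def:lip} and~\ref{def:conv} hold.
\end{assumption}

Note that $\bkt{\xbf^0,\zbf}\to0$, since given $\xbf^0$ it is Gaussian with variance $O(1/N)$. The
inner products above also converge for singular $\Sbf$, and \eqref{eq:stein} persists, with right side
zero when $S_{12}=0$. To see this, add independent $\Norm(\zero,\epsilon^2\Ibf)$ vectors to $\zbf$
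and $\zbf'$. By Definition~\ref{def:lip}, each inner product changes by $O(\epsilon)$ for large $N$.

Assumption~\ref{as} controls the divergence only at exactly Gaussian inputs. Two more notions are
needed to discuss it at the iterates.

\begin{definition}\label{def:stable}
The denoiser has \emph{stable divergence} if
$\bkt{\nabla\gbf_1(\rbf,\gamma)}\to\Acal_1(\gbar,\tau)$ whenever $\gamma\to\gbar>0$ and
$\rbf\approx\xbf^0+\zbf$, where $\tau>0$ and, for each $N$, $\zbf\sim\Norm(\zero,\tau\Ibf)$ is
independent of $\xbf^0$.
\end{definition}

\begin{definition}\label{def:scalar}
The denoiser is \emph{asymptotically scalar} at $(\gamma,\tau)$ if, for a Gaussian pair with
$\Sbf=\tau\Ibf$,
\[
  \gbf_1(\xbf^0+\zbf,\gamma)-\gbf_1(\xbf^0+\zbf',\gamma)\approx\Acal_1(\gamma,\tau)(\zbf-\zbf').
\]
\end{definition}

Stability holds if $\bkt{\nabla\gbf_1}$ is Lipschitz in $(\rbf/\sqrt N,\gamma)$ uniformly in $N$,
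which is the kind of condition used in \cite{RSF,BMN}. Being asymptotically scalar is a severe
degeneracy: the denoiser acts on the noise as a multiple of the identity. A separable denoiser with
an i.i.d.\ signal has this property only if it is affine.

\section{Large System Limit Analysis}

\subsection{System Model}

We use the model of \cite{Plugin}. In \eqref{eq:model}, let
$\wbf\sim\Norm(\zero,\gamma_{w0}^{-1}\Ibf)$ and
$\Abf=\Ubf\,\mathrm{Diag}(\sbf)\Vbf\tran\in\R^{N\times N}$. Here $\Ubf$ is any fixed orthogonal
matrix, $\Vbf$ is Haar on the orthogonal group, and the entries of $\sbf$ are i.i.d.\ copies of a
variable $s\in[0,s_{\max}]$. Zero singular values account for rectangular matrices. The
initialization satisfies
\[
  \rbf_{10}=\xbf^0+\pbf_0,\qquad \pbf_0\sim\Norm(\zero,\tau_{10}\Ibf),\qquad
  \gamma_{10}\to\gbar_{10},
\]
with $\tau_{10}>0$, so that $\Acal_1(\gbar_{10},\tau_{10})$ is defined. The sequences
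$\xbf^0,\sbf,\Vbf,\wbf,\pbf_0$ are independent.

The error function of the denoiser is
$\Ecal_1(\gamma,\tau)=\lim\|\gbf_1(\xbf^0+\zbf,\gamma)-\xbf^0\|^2/N$, where
$\zbf\sim\Norm(\zero,\tau\Ibf)$. For $\gbf_2$ the corresponding error and divergence are explicit
(see \eqref{eq:f} below):
\begin{equation}\label{eq:E2}
  \Ecal_2(\gamma,\tau)=\Exp\,\frac{\gamma_w^2s^2/\gamma_{w0}+\gamma^2\tau}{(\gamma_ws^2+\gamma)^2},
  \qquad
  \Acal_2(\gamma,\tau)=\Exp\,\frac{\gamma}{\gamma_ws^2+\gamma}.
\end{equation}

\subsection{State Evolution of VAMP}\label{sec:se}

The SE starts from $(\gbar_{10},\tau_{10})$ and reads
\begin{equation}\label{eq:se}
\begin{gathered}
  \abar_{ik}=\Acal_i(\gbar_{ik},\tau_{ik}),\qquad
  \ebar_{ik}=\gbar_{ik}/\abar_{ik},\qquad
  \gbar_{ik+}=\ebar_{ik}-\gbar_{ik},\\
  \tau_{ik+}=\frac{\Ecal_i(\gbar_{ik},\tau_{ik})-\abar_{ik}^2\tau_{ik}}{(1-\abar_{ik})^2}.
\end{gathered}
\end{equation}
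It describes the errors $\pbf_k=\rbf_{1k}-\xbf^0$ and $\qbf_k=\Vbf\tran(\rbf_{2k}-\xbf^0)$.

\begin{theorem}\label{thm}
Let Assumption~\ref{as} hold, and let $\abar_{1k}\in(0,1)$ and $\gbar_{ik}>0$ for all $i,k$.
Suppose that at least one of the following is true:
\begin{enumerate}[(i)]
\item the denoiser has stable divergence;
\item the denoiser is not asymptotically scalar at any $(\gbar_{1k},\tau_{1k})$, and $(\Vbf,\pbf_0)$
is independent of $(\xbf^0,\sbf,\wbf,\gamma_{10})$, as it is when $\gamma_{10}$ is nonrandom.
\end{enumerate}
Then, for every fixed $k$:
\begin{enumerate}[(a)]
\item On an extension of the probability space, $\pbf_k\approx\pt_k$ and $\qbf_k\approx\qt_k$, where
$\pt_k\sim\Norm(\zero,\tau_{1k}\Ibf)$ and $\qt_k\sim\Norm(\zero,\tau_{2k}\Ibf)$.
\item For $i=1,2$, almost surely,
\[
  (\alpha_{ik},\eta_{ik},\gamma_{ik})\to(\abar_{ik},\ebar_{ik},\gbar_{ik}),\qquad
  \frac1N\|\hat\xbf_{ik}-\xbf^0\|^2\to\Ecal_i(\gbar_{ik},\tau_{ik}).
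\]
\item The last limit equals $1/\ebar_{ik}$ in the matched case, that is, when $\gamma_w=\gamma_{w0}$,
$\tau_{10}=1/\gbar_{10}$, and the denoiser obeys the MMSE identity
$\Ecal_1(\gamma,1/\gamma)=\Acal_1(\gamma,1/\gamma)/\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof}.
\end{proof}

This differs from \cite[Theorem~1]{Plugin} in two ways. First, that theorem gives the mean squared
error as $1/\ebar_{ik}$ with no matching condition, which already fails for
$\gbf_1(\rbf,\gamma)=\rbf/2$ at $k=0$. Second, it lists neither (i) nor (ii). Its proof does use (i),
which it infers from the Lipschitz property \cite[Appendix~D.2]{Plugin}. That inference is invalid,
because the derivative of a Lipschitz map can oscillate on arbitrarily small scales. So case (i) is
the theorem that the published argument addresses, and case (ii) recovers the published claim without
any continuity of the divergence. Appendix~\ref{sec:ex} shows that neither half of (ii) can be
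dropped. The published argument also inverts limiting Gram matrices that may be singular. Case (i)
needs no such invertibility.

\section{Conclusions}

State evolution for plug-in VAMP follows from the equality of two limiting Gram matrices, the
continuity of the Cholesky factorization, and the invariance of Haar measure. Whether the empirical
divergence converges is a separate question. With an independently chosen initial precision it always
does, unless the denoiser is asymptotically scalar. These results are asymptotic, and we do not
recover the finite-sample rates of \cite{CYFCL}.

\begin{thebibliography}{99}\small

\bibitem{RSF} S.~Rangan, P.~Schniter, and A.~K. Fletcher, ``Vector approximate message passing,''
\emph{IEEE Trans. Inform. Theory}, vol.~65, 2019.

\bibitem{MaPing} J.~Ma and L.~Ping, ``Orthogonal AMP,'' \emph{IEEE Access}, vol.~5, 2017.

\bibitem{Takeuchi} K.~Takeuchi, ``Rigorous dynamics of expectation-propagation-based signal recovery
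from unitarily invariant measurements,'' \emph{IEEE Trans. Inform. Theory}, vol.~66, 2020.

\bibitem{Plugin} A.~K. Fletcher, S.~Rangan, S.~Sarkar, and P.~Schniter, ``Plug-in estimation in
high-dimensional linear inverse problems: A rigorous analysis,'' arXiv:1806.10466, 2018. Conference
version, with P.~Pandit, in \emph{Proc. NeurIPS}, 2018. References here are to the preprint.

\bibitem{BMN} R.~Berthier, A.~Montanari, and P.-M. Nguyen, ``State evolution for approximate message
passing with non-separable functions,'' arXiv:1708.03950, 2017.

\bibitem{Bolthausen} E.~Bolthausen, ``An iterative construction of solutions of the TAP equations for
the Sherrington--Kirkpatrick model,'' \emph{Commun. Math. Phys.}, vol.~325, 2014.

\bibitem{BM} M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs, with
applications to compressed sensing,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, 2011.

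\bibitem{CC} B.~\c{C}akmak and G.~Caire, ``Multi-source approximate message passing with random
semi-unitary dictionaries,'' arXiv:2410.13021, 2024.

\bibitem{CYFCL} B.~\c{C}akmak, H.~Yan, A.~Fengler, G.~Caire, and L.~Liu, ``An orthogonal approximate
message passing framework for multiuser communications,'' arXiv:2606.26777, 2026.

\bibitem{Lu} Y.~M. Lu, ``Householder Dice: A matrix-free algorithm for simulating dynamics on
Gaussian and random orthogonal ensembles,'' arXiv:2101.07464, 2021.

\bibitem{Reeves} G.~Reeves, ``Dimension-free bounds for generalized first-order methods via Gaussian
coupling,'' arXiv:2508.10782, 2025.

\bibitem{Stewart} G.~W. Stewart, ``The efficient generation of random orthogonal matrices with an
application to condition estimators,'' \emph{SIAM J. Numer. Anal.}, vol.~17, 1980.

\bibitem{Yang} G.~Yang, ``Wide feedforward or recurrent neural networks of any architecture are
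Gaussian processes,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{BZ} P.~C. Bellec and C.-H. Zhang, ``Second order Stein: SURE for SURE and other applications
in high-dimensional inference,'' arXiv:1811.04121, 2018.

\bibitem{Ramer} R.~Ramer, ``On nonlinear transformations of Gaussian measures,''
\emph{J. Funct. Anal.}, vol.~15, 1974.

\bibitem{Alberti} G.~Alberti, ``A Lusin type theorem for gradients,'' \emph{J. Funct. Anal.},
vol.~100, 1991.

\end{thebibliography}

\appendix

\section{Preliminary Results}\label{sec:prelim}

We condition on the sequence $\xbf^0$ throughout and treat it as nonrandom. Almost sure limits will
be moved between probability spaces by the following \emph{transfer rule}: if independent variables
$X_N$ tend to zero almost surely, then so does every sequence with the same marginal laws. Indeed,
the second Borel--Cantelli lemma gives $\sum_N\Prob(|X_N|>\epsilon)<\infty$, and the first then
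applies.

\paragraph{The error recursion.}
Let $\xibf=\Ubf\tran\wbf$, $\ubf_k=\Vbf\tran\pbf_k$ and $\vbf_k=\rbf_{2k}-\xbf^0$. With componentwise
operations in $\fbf_2$, set
\begin{equation}\label{eq:f}
  \fbf_1(\pbf,\gamma)=\gbf_1(\xbf^0+\pbf,\gamma)-\xbf^0,\qquad
  \fbf_2(\qbf,\gamma)=\frac{\gamma_w\sbf\,\xibf+\gamma\qbf}{\gamma_w\sbf^2+\gamma}.
\end{equation}
The SVD of $\Abf$ gives $\gbf_2(\xbf^0+\Vbf\qbf,\gamma)-\xbf^0=\Vbf\fbf_2(\qbf,\gamma)$. So, as in
\cite{RSF,Plugin}, \eqref{eq:vamp} becomes
\begin{equation}\label{eq:err}
\begin{aligned}
  \pbf_k&=\Vbf\ubf_k, &
  \vbf_k&=\frac{\fbf_1(\pbf_k,\gamma_{1k})-\alpha_{1k}\pbf_k}{1-\alpha_{1k}},\\
  \qbf_k&=\Vbf\tran\vbf_k,\qquad &
  \ubf_{k+1}&=\frac{\fbf_2(\qbf_k,\gamma_{2k})-\alpha_{2k}\qbf_k}{1-\alpha_{2k}}.
\end{aligned}
\end{equation}
Here $\sbf,\xibf,\ubf_0,\Vbf$ are independent and $\ubf_0\sim\Norm(\zero,\tau_{10}\Ibf)$. The
hypothesis $\gbar_{ik}>0$ forces $\abar_{2k}\in(0,1)$, so we may freeze the scalars at their SE values
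and define
\[
  \Fbf_{ik}(\zbf)=\frac{\fbf_i(\zbf,\gbar_{ik})-\abar_{ik}\zbf}{1-\abar_{ik}}.
\]
For a Gaussian pair independent of $(\sbf,\xibf)$ with $S_{11}=\tau_{ik}$, we have
$\bkt{\fbf_i(\zbf,\gbar_{ik}),\zbf'}\to\abar_{ik}S_{12}$. This is \eqref{eq:stein} for $i=1$ and the
law of large numbers for $i=2$. Expanding inner products and using \eqref{eq:se}, we get in the same
way
\begin{equation}\label{eq:orth}
  \bkt{\Fbf_{ik}(\zbf),\zbf'}\to0,\qquad
  \bkt{\Fbf_{ik}(\zbf),\Fbf_{ik}(\zbf)}\to\tau_{ik+},\qquad
  \bkt{\Fbf_{ik}(\zbf),\Fbf_{ij}(\zbf')}\to\text{a constant}.
\end{equation}

\paragraph{Sampling a Haar matrix.}
Given orthonormal families $\bbf_1,\dots,\bbf_T$ and $\cbf_1,\dots,\cbf_T$, let $\Ocal_t$ be the set of
orthogonal matrices $\Wbf$ with $\Wbf\cbf_j=\bbf_j$ for $j\le t$. It is a coset of a compact group and
so has a uniform law. For $t=0$ this is the Haar law.

\begin{lemma}\label{lem:haar}
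\begin{enumerate}[(a)]
\item If $\Wbf$ is uniform on $\Ocal_{t-1}$, then $\Wbf\cbf_t$ is uniform among the unit vectors
orthogonal to $\bbf_1,\dots,\bbf_{t-1}$. Given $\Wbf\cbf_t=\bbf_t$, the matrix $\Wbf$ is uniform on
$\Ocal_t$. The same holds for $\Wbf\tran$ with the two families exchanged.
\item Let the families be random and adapted to a filtration $(\Fcal_t)_{t=0}^T$. Suppose that, given
$\Fcal_{t-1}$, one of $\bbf_t,\cbf_t$ is determined and the other is uniform among the unit vectors
orthogonal to its predecessors. If $\Vbf$ is uniform on $\Ocal_T$ given $\Fcal_T$, then $\Vbf$ is Haar
and independent of $\Fcal_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The law of $\Wbf$ is invariant under left multiplication by orthogonal maps fixing
$\bbf_1,\dots,\bbf_{t-1}$, which gives the first claim. It is also invariant under right
multiplication by orthogonal maps fixing $\cbf_1,\dots,\cbf_t$. These leave $\Wbf\cbf_t$ unchanged and
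act transitively on $\Ocal_t$, which gives the second.

(b) If $\Vbf$ is uniform on $\Ocal_t$ given $\Fcal_t$, then by (a) it is uniform on $\Ocal_{t-1}$
given $\Fcal_{t-1}$. Descend from $t=T$ to $t=1$.
\end{proof}

\section{A Gaussian Coupling Result}\label{sec:coupling}

\begin{proposition}\label{prop}
Fix $K$. On an extension of the probability space there are vectors
$\pt_k\sim\Norm(\zero,\tau_{1k}\Ibf)$ and $\qt_k\sim\Norm(\zero,\tau_{2k}\Ibf)$, $k\le K$, independent
of $(\sbf,\xibf,\ubf_0)$ for each $N$, with the following property. If
\begin{equation}\label{eq:ideal}
  \ut_0=\ubf_0,\qquad \vt_k=\Fbf_{1k}(\pt_k),\qquad \ut_{k+1}=\Fbf_{2k}(\qt_k),
\end{equation}
then $\Vbf\ut_k\approx\pt_k$ and $\Vbf\qt_k\approx\vt_k$ for all $k\le K$.
\end{proposition}

\begin{proof}
We start from $(\sbf,\xibf,\ubf_0)$ alone and construct first the vectors and then $\Vbf$,
independently for each $N\ge2K+2$. This suffices. In the given model, we can draw the vectors from
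their conditional law given $(\sbf,\xibf,\ubf_0,\Vbf)$ and apply the transfer rule.

\emph{Step 1: The trajectory.}
Let $\zetabf_k,\zetabf_k'$ be new independent $\Norm(\zero,\Ibf)$ vectors. In the order
$\pt_0,\qt_0,\pt_1,\dots$, and along with \eqref{eq:ideal}, define
\begin{equation}\label{eq:innov}
  \pt_k=\sum_{j<k}\beta_{kj}\pt_j+\rho_k\zetabf_k,\qquad
  \qt_k=\sum_{j<k}\beta'_{kj}\qt_j+\rho'_k\zetabf'_k.
\end{equation}
The constants, with $\rho_k,\rho_k'\ge0$, are chosen so that the entries have covariances
\begin{equation}\label{eq:cov}
  \Exp[\tilde p_{jn}\tilde p_{kn}]=\lim\bkt{\ut_j,\ut_k},\qquad
  \Exp[\tilde q_{jn}\tilde q_{kn}]=\lim\bkt{\vt_j,\vt_k},\qquad j\le k.
\end{equation}
By \eqref{eq:orth}, and the law of large numbers for terms containing $\ubf_0$, these limits exist
and equal $\tau_{1k}$ and $\tau_{2k}$ when $j=k$. A limit of Gram matrices is positive semidefinite,
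so the constants exist by Gaussian regression.

\emph{Step 2: Two equal Gram matrices.}
Put
\[
  \Bbf=[\pt_0,\vt_0,\dots,\pt_K,\vt_K],\qquad \Cbf=[\ut_0,\qt_0,\dots,\ut_K,\qt_K].
\]
We want $\Vbf\Cbf\approx\Bbf$, column by column. For all $j,k$ we have $\bkt{\vt_j,\pt_k}\to0$ and
$\bkt{\ut_j,\qt_k}\to0$, by \eqref{eq:orth} or, for $\ut_0$, by independence. With \eqref{eq:cov} this
gives
\begin{equation}\label{eq:gram}
  \lim\Bbf\tran\Bbf/N=\lim\Cbf\tran\Cbf/N=\Sigmabf,
\end{equation}
where $\Sigmabf$ is the covariance matrix of a row of $[\pt_0,\qt_0,\dots,\pt_K,\qt_K]$.

If $\rho_k=0$, then $\pt_k=\sum_{j<k}\beta_{kj}\pt_j$, and \eqref{eq:gram} gives
$\ut_k\approx\sum_{j<k}\beta_{kj}\ut_j$. The relation $\Vbf\ut_k\approx\pt_k$ then follows from the
earlier ones, so we delete this column from both matrices. We do the same when $\rho'_k=0$. Each
remaining Gaussian column is a combination of earlier remaining ones plus a nonzero multiple of its
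own $\zetabf_k$ or $\zetabf_k'$. Hence $\Sigmabf$ is now positive definite.

\emph{Step 3: The matrix.}
Apply Gram--Schmidt from left to right to get $\Bbf=\Qbf_B\Rbf_B$ and $\Cbf=\Qbf_C\Rbf_C$. If a
residual vanishes, choose the next orthonormal vector by any fixed rule. Draw $\Vbf$ uniformly among
the orthogonal matrices with $\Vbf\Qbf_C=\Qbf_B$.

Now reveal the column pairs in order, starting from $\Fcal_0=\sigma(\sbf,\xibf,\ubf_0)$. In each pair,
one column ($\ut_k$ or $\vt_k$) is determined by the past. The residual of the other is the projection
of a fresh isotropic Gaussian vector onto the orthogonal complement of its predecessors, so its
direction is uniform there. By Lemma~\ref{lem:haar}(b), $\Vbf$ is Haar and independent of
$(\sbf,\xibf,\ubf_0)$.

Finally, the Cholesky factorization is continuous at positive definite matrices. So by
\eqref{eq:gram}, $\Rbf_B/\sqrt N$ and $\Rbf_C/\sqrt N$ both converge to the Cholesky factor of
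$\Sigmabf$, and
\[
  \|\Vbf\Cbf-\Bbf\|_F=\|\Qbf_B(\Rbf_C-\Rbf_B)\|_F=\|\Rbf_C-\Rbf_B\|_F=o(\sqrt N).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

Fix $K$ and take the vectors of Proposition~\ref{prop}, all of which have norm $O(\sqrt N)$. Suppose
that $\ubf_k\approx\ut_k$ and $\gamma_{1k}\to\gbar_{1k}$, as is true for $k=0$. Since $\Vbf$ is an
isometry, $\pbf_k=\Vbf\ubf_k\approx\Vbf\ut_k\approx\pt_k$. Then
\begin{equation}\label{eq:alpha}
  \alpha_{1k}\to\abar_{1k}.
\end{equation}
In case (i) this is Definition~\ref{def:stable}, and in case (ii) it is proved in
Appendix~\ref{sec:div}. It follows that $\eta_{1k}\to\ebar_{1k}$ and $\gamma_{2k}\to\gbar_{2k}$. By
Definition~\ref{def:lip},
\begin{equation}\label{eq:x1}
  \hat\xbf_{1k}-\xbf^0=\fbf_1(\pbf_k,\gamma_{1k})\approx\fbf_1(\pt_k,\gbar_{1k}).
\end{equation}
So \eqref{eq:err} gives $\vbf_k\approx\vt_k$, and then $\qbf_k\approx\Vbf\tran\vt_k\approx\qt_k$.

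The coefficients of $\xibf$ and $\qbf$ in \eqref{eq:f} are bounded and continuous in $\gamma$ near
$\gbar_{2k}>0$, uniformly in $s\in[0,s_{\max}]$. Therefore
$\alpha_{2k}=N^{-1}\sum_n\gamma_{2k}/(\gamma_ws_n^2+\gamma_{2k})\to\abar_{2k}$, and
\begin{equation}\label{eq:x2}
  \Vbf\tran(\hat\xbf_{2k}-\xbf^0)=\fbf_2(\qbf_k,\gamma_{2k})\approx\fbf_2(\qt_k,\gbar_{2k}).
\end{equation}
Hence $\eta_{2k}\to\ebar_{2k}$, $\gamma_{1,k+1}\to\gbar_{1,k+1}$ and $\ubf_{k+1}\approx\ut_{k+1}$,
which closes the induction. Taking norms in \eqref{eq:x1} and \eqref{eq:x2} completes the proof of (a)
and (b).

For (c), when $\gamma_w=\gamma_{w0}$, \eqref{eq:E2} gives
$\Ecal_2(\gamma,1/\gamma)=\Acal_2(\gamma,1/\gamma)/\gamma$. So for either $i$, if
$\tau_{ik}=1/\gbar_{ik}$, then $\Ecal_i(\gbar_{ik},\tau_{ik})=\abar_{ik}/\gbar_{ik}=1/\ebar_{ik}$.
Then \eqref{eq:se} gives $\tau_{ik+}=\abar_{ik}/(\gbar_{ik}(1-\abar_{ik}))=1/\gbar_{ik+}$, and (c)
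follows by induction. \qed

\section{Convergence of the Divergence}\label{sec:div}

This appendix proves \eqref{eq:alpha} in case (ii). It is not needed in case (i), and it is the only
place where we condition on the iterates of the algorithm. The first lemma replaces a divergence by an
inner product, which does respect the relation $\approx$. It is an almost sure form of Stein's
identity. The corresponding variance formula is studied in \cite{BZ}, and the change of variables used
here is the finite-dimensional case of \cite{Ramer}.

\begin{lemma}\label{lem:stein}
Let $\hbf:\R^N\to\R^N$ be $L$-Lipschitz with $\hbf(\zero)=\zero$, and let $\zbf\sim\Norm(\zero,\Ibf)$
be independent of $\hbf$. Then $\bkt{\nabla\hbf(\zbf)}-\bkt{\zbf,\hbf(\zbf)}\to0$ almost surely.
\end{lemma}
\begin{proof}
Let $t=\pm N^{-1/2}$, with $N$ so large that $|t|L\le1/2$. Then $\zbf\mapsto\zbf+t\hbf(\zbf)$ is a
bi-Lipschitz bijection, and substituting it into the integral of the Gaussian density gives
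\[
  \Exp\Big[\det\big(\Ibf+t\nabla\hbf(\zbf)\big)
  \exp\big(-t\,\zbf\tran\hbf(\zbf)-t^2\|\hbf(\zbf)\|^2/2\big)\Big]=1.
\]
By Markov's inequality and Borel--Cantelli, the integrand is eventually at most $N^2$. Since
$|\log(1+\lambda)-\lambda|\le|\lambda|^2$ for complex $|\lambda|\le1/2$, we have
$\log\det(\Ibf+t\nabla\hbf)\ge t\tr\nabla\hbf-L^2$. So eventually
\[
  t\big(\tr\nabla\hbf(\zbf)-\zbf\tran\hbf(\zbf)\big)\le2\log N+L^2+L^2\|\zbf\|^2/(2N).
\]
Using both signs of $t$, the difference on the left is $O(\sqrt N\log N)$.
\end{proof}

\begin{lemma}\label{lem:nondeg}
In case (ii), if $s$ is not constant, then all $\rho_k$ and $\rho'_k$ in \eqref{eq:innov} are positive.
\end{lemma}
\begin{proof}
We have $\rho_0^2=\tau_{10}>0$. Suppose $\rho_k>0$ but $\rho'_k=0$. Then
$\Fbf_{1k}(\pt_k)\approx\sum_{j<k}\beta'_{kj}\vt_j$, and the right side does not involve $\zetabf_k$.
Resampling $\zetabf_k$ shows that $\Fbf_{1k}(\zbf)\approx\Fbf_{1k}(\zbf')$ for Gaussian pairs with
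variances $\tau_{1k}$ and correlation $c=1-\rho_k^2/\tau_{1k}\in[0,1)$. Chaining $m$ such pairs gives
the same for correlation $c^m$. Since $\Fbf_{1k}$ is Lipschitz, letting $m\to\infty$ gives it for
correlation zero. This says that the denoiser is asymptotically scalar at $(\gbar_{1k},\tau_{1k})$,
contrary to (ii).

Similarly, if $\rho'_k>0$ but $\rho_{k+1}=0$, resampling $\zetabf'_k$ gives
$\Fbf_{2k}(\zbf)\approx\Fbf_{2k}(\zbf')$ with $\zbf-\zbf'$ of positive variance. By \eqref{eq:f}, this
forces $\gbar_{2k}/(\gamma_ws^2+\gbar_{2k})=\abar_{2k}$ almost surely, so $s$ is constant.
\end{proof}

\begin{proof}[Proof of \eqref{eq:alpha} in case (ii)]
At this point of the induction we know that $\pbf_j\approx\pt_j$ for $j\le k$, that
$\vbf_j\approx\vt_j$ for $j<k$, and that $\gamma_{1k}\to\gbar_{1k}$.

Suppose first that $s$ is constant and $k\ge1$. Then $s>0$ because $\abar_{20}<1$, and
\eqref{eq:vamp} and \eqref{eq:err} give $\gamma_{1k}=\gamma_ws^2=\gbar_{1k}$ and $\pbf_k=\Vbf\xibf/s$.
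This vector is exactly Gaussian, so Definition~\ref{def:conv} gives \eqref{eq:alpha}. In all other
cases $\rho_0,\rho'_0,\dots,\rho_k$ are positive, by Lemma~\ref{lem:nondeg} or because $k=0$.

Let $\Gcal$ be generated by $\gamma_{10},\sbf,\xibf,\ubf_0$ and by $\pbf_j,\qbf_j$ for $j<k$. It
determines $\gamma_{1k}$, $\ubf_k$, and the projection $\Pbf$ onto the orthogonal complement of
$\{\pbf_j,\vbf_j:j<k\}$. By (ii), $\Vbf$ is Haar given $(\gamma_{10},\sbf,\xibf,\ubf_0)$. Apply
Lemma~\ref{lem:haar}(a) to each product in \eqref{eq:err} in turn, using the component of its input
orthogonal to the directions already exposed. (If that component is zero, the product reveals
nothing.) We find that $\mbf=(\Ibf-\Pbf)\pbf_k$ and $R=\|\Pbf\pbf_k\|$ are $\Gcal$-measurable, and
that $\Pbf\pbf_k$ is conditionally uniform on the sphere of radius $R$ in the range of $\Pbf$. On an
extension of the space we may therefore write
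\[
  \pbf_k=\mbf+R\,\ebf,\qquad \ebf=\Pbf\zbf/\|\Pbf\zbf\|,
\]
with $\zbf\sim\Norm(\zero,\Ibf)$ independent of $\Gcal$.

By \eqref{eq:gram}, the normalized Gram matrix of $\{\pbf_j,\vbf_j:j<k\}$ has a positive definite
limit, and the coefficients of $\mbf$ converge to $\beta_{kj}$ on $\pbf_j$ and to zero on $\vbf_j$.
Thus $\mbf\approx\pt_k-\rho_k\zetabf_k$, $R\ebf\approx\rho_k\zetabf_k$ and $R/\sqrt N\to\rho_k>0$.
Since $\Ibf-\Pbf$ has rank at most $2k$, also $\zbf\approx\Pbf\zbf\approx\zetabf_k$.

Put $\fbf=\fbf_1(\cdot,\gamma_{1k})$ and define the $\Gcal$-measurable map
\[
  \hbf(\zbf)=\frac{\|\Pbf\zbf\|}{R}
  \left[\fbf\Big(\mbf+R\frac{\Pbf\zbf}{\|\Pbf\zbf\|}\Big)-\fbf(\mbf)\right],
\]
with value $\zero$ if $R=0$ or $\Pbf\zbf=\zero$. As a function of $\Pbf\zbf$, it is the homogeneous
extension of a map on the unit sphere that is $L$-Lipschitz and bounded by $L$. So it is
$2L$-Lipschitz. By the chain rule,
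\[
  \nabla\hbf(\zbf)=\nabla\fbf(\pbf_k)(\Pbf-\ebf\ebf\tran)
  +R^{-1}\big(\fbf(\pbf_k)-\fbf(\mbf)\big)\ebf\tran,
\]
whose trace differs from $N\alpha_{1k}$ by at most $(2k+2)L$. Lemma~\ref{lem:stein} and then
\eqref{eq:stein} give
\begin{align*}
  \lim\alpha_{1k}=\lim\bkt{\zbf,\hbf(\zbf)}
  &=\rho_k^{-1}\lim\big\langle\zetabf_k,\;
  \fbf_1(\pt_k,\gbar_{1k})-\fbf_1(\pt_k-\rho_k\zetabf_k,\gbar_{1k})\big\rangle\\
  &=\rho_k^{-1}(\rho_k\abar_{1k}-0)=\abar_{1k}.\qedhere
\end{align*}
\end{proof}

\section{Counterexamples to the Uncorrected Statement}\label{sec:ex}

In all three examples $\xbf^0=\zero$, $\Ubf=\Ibf$, $\gamma_w=\gamma_{w0}=\tau_{10}=\gbar_{10}=1$, and
$s$ is uniform on $\{0,1\}$. Problems of different sizes are independent, and scalar functions act
componentwise. The first two examples have $\gamma_{10}=1$.

\paragraph{The mean squared error.}
For $\gbf_1(\rbf,\gamma)=\rbf/2$, the SE has $\abar_{1k}=1/2$ and $\gbar_{1k}=\gbar_{2k}=1/(2k+1)$.
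The mean squared error of $\hat\xbf_{10}$ tends to $1/4$, whereas $1/\ebar_{10}=1/2$.

\paragraph{An asymptotically scalar denoiser.}
Fix Lipschitz functions $\chi_1,\chi_2:\R\to[0,1]$ with disjoint supports that avoid $1$, equal to $1$
near $1/3$ and near $1/5$ respectively. Let $\ebf_1$ be the first coordinate vector and set
\[
  \gbf_1(\rbf,\gamma)=\frac{\rbf}{2}+\chi_1(\gamma)\psi(\rbf)\ebf_1
  +\chi_2(\gamma)\frac{\epsilon}{4}\sin(\rbf/\epsilon).
\]
The number $\epsilon\in(0,1/N)$ and the $1$-Lipschitz function $\psi:\R^N\to[0,1]$ will be chosen for
each $N$. The two added terms are uniformly Lipschitz and have norm $O(1)$. By Lemma~\ref{lem:stein},
their normalized divergence tends to zero at Gaussian inputs. So Assumption~\ref{as} holds, with the
SE of the previous example. We show that $\alpha_{12}$ need not converge to $1/2$.

For large even $N$, let $\Omega_N$ be the event that exactly half of the $s_n$ equal $1$. Its
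probability is of order $N^{-1/2}$. Write $\Pibf=\Abf\tran\Abf$, which is a projection. On $\Omega_N$
the linear stage is $\rbf_{1,k+1}=2\Abf\tran\ybf+(\Ibf-2\Pibf)\rbf_{2k}$. Since $\rbf_{20}=\zero$, we
get $\rbf_{11}=\rbf:=2\Abf\tran\ybf$ and $\gamma_{11}=1/3$. With $\delta=\partial_1\psi(\rbf)/N$, one
more iteration gives $\gamma_{12}=1/5+O(1/N)$ and
\begin{equation}\label{eq:bad}
  \rbf_{12}=\frac{\rbf+2\psi(\rbf)(\Ibf-2\Pibf)\ebf_1}{1-2\delta},\qquad
  \alpha_{12}=\frac12+\frac1{4N}\sum_n\cos(r_{12,n}/\epsilon).
\end{equation}
The law $\mu$ of $\rbf$ given $\Omega_N$ has a density, and it does not depend on $\epsilon$ or $\psi$.

A linear flow on a torus returns to any neighborhood of its starting point with bounded gaps. So for
each $\rbf$, every long enough interval contains a $T$ with $\cos(Tr_n)>1/2$ for all $n$. We can
therefore fix $\epsilon$ so small that, with $\mu$-probability above $0.9$, some $\delta\in(0,1/N)$
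satisfies
\begin{equation}\label{eq:res}
  \cos\Big(\frac{r_n}{\epsilon(1-2\delta)}\Big)>\frac12\quad\text{for all }n.
\end{equation}
This condition is open in $\rbf$. Hence there are finitely many disjoint open cubes $D_j$ of total
measure above $0.8$, numbers $\delta_j\in(0,1/N)$, and $\theta\in(0,1)$, such that \eqref{eq:res}
holds with $\delta=\delta_j$ at all points within distance $\theta$ of $D_j$.

We now prescribe the derivative of $\psi$ by a fine sawtooth, in the spirit of \cite{Alberti}. Let
\[
  \psi(\rbf)=\min\big\{N\delta_j\dist(r_1,\lambda\mathbb{Z}),\ \dist(\rbf,\R^N\setminus D_j)\big\}
  \quad\text{on }D_j,
\]
and $\psi=0$ elsewhere. This function is $1$-Lipschitz and at most $\lambda/2$. As $\lambda\to0$, the
measure of $\{\rbf\in D_j:\partial_1\psi(\rbf)=N\delta_j\}$ tends to $\mu(D_j)/2$. Fix
$\lambda<\theta$ so that these sets have total measure above $1/3$. On them, \eqref{eq:bad} and
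\eqref{eq:res} give $\alpha_{12}>5/8$. Thus $\Prob(\alpha_{12}>5/8)\ge\Prob(\Omega_N)/3$, which is not
summable. Almost surely, $\alpha_{12}>5/8$ for infinitely many $N$.

\paragraph{An initial precision that depends on the initial error.}
Let $\bm\omega\in[0,1]^N$ have rationally independent entries, let $\epsilon\in(0,1/N)$, and set
\[
  \gbf_1(\rbf,\gamma)=\tanh(\rbf)+\frac\epsilon4\sin\big((\rbf+\gamma\bm\omega)/\epsilon\big).
\]
As above, Assumption~\ref{as} holds with the SE of $\tanh$, and this denoiser is never asymptotically
scalar. By Kronecker's theorem the line $\R\bm\omega$ is dense modulo $2\pi$, so all sufficiently long
segments of it pass within distance $1$ of every point of the torus. For small $\epsilon$ we can
therefore choose $\gamma_{10}$ within $1/N$ of $1$, as a function of $\rbf_{10}$, so that
$\cos((r_{10,n}+\gamma_{10}\omega_n)/\epsilon)>1/2$ for all $n$. Then $\gamma_{10}\to\gbar_{10}$, but
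$\liminf\alpha_{10}\ge\abar_{10}+1/8$.

\end{document}
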